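# Large Coincident Peak Shaving Games: A Sharp Law for the Efficiency Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A coincident peak charge bills each electricity customer for its demand in the period when system demand is highest. One might expect the charge to become efficient as customers become numerous, because each should lose its influence on the timing of the peak. We prove that this fails for a broad class of systems.

Our model has $N$ customers of bounded size, any fixed number of periods, uniformly smooth and strongly convex shifting costs, and a Gaussian forecast error of size $\sigma$. We assume, uniformly in $N$, that the efficient prices spread the capacity cost over at least two periods and that the efficient demand shapes vary across customers in every direction. Then, for large $N$ and for $\sigma$ between zero and a small multiple of $N$, **every** Nash equilibrium, pure or mixed, has efficiency loss $\Theta(N/(1+\sigma^2))$. With exact forecasts, even the best equilibrium wastes a constant amount per customer. The main step shows that the customers' own randomization cannot replace outside uncertainty.

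We also give a three-period example in which every equilibrium exceeds the optimal peak by a constant factor in expectation. Finally, randomly perturbing the choice of the billed period reduces the loss under exact forecasts to $O(N^{1/3})$.

## I. Introduction

Transmission networks are sized for the highest demand they must carry. Many operators therefore recover network costs through a coincident peak (CP) charge, under which a customer pays for what it consumes during the system's peak period. When customers are flexible enough, shaving one peak creates another, and the efficient outcome has several periods tied at the top. Classical peak-load pricing then divides the capacity price among those periods [Boiteux, 1960; Steiner, 1957].

A CP charge appears able to do the same. A customer who believes that period $t$ will be the peak with probability $p_t$ faces an expected price proportional to $p_t$. If all customers take these probabilities as given, the probabilities play the role of the efficient prices. A single customer among thousands seems to have good reason to take them as given.

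However, successful peak shaving brings the top periods close together, so a small customer may still decide which one is billed. This often rules out pure equilibria. Mixed strategies then create a competing effect, since randomization by thousands of customers could produce enough aggregate noise to erase each one's influence. This leads to the question we address: *Does competition among many small customers make a CP charge efficient, and if not, what does?*

### A. Summary of main contributions and implications

We build on the CP shaving game of Chen, Sethuraman and Xu [2025], which has two periods and quadratic shifting costs. We allow any fixed number of periods, general smooth and strongly convex costs, a Gaussian forecast error, and mixed strategies. A Nash equilibrium (NE) always exists (Proposition 1).

Our main result concerns systems that are *contested*, meaning that no period carries the whole efficient price, and *diverse*, meaning that efficient demand shapes vary across agents in every direction. In large systems of this kind, for forecast errors $\sigma$ up to a small multiple of $N$, every NE has efficiency loss

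$$\Theta\left(\frac{N}{1+\sigma^2}\right)$$

(Theorem 2). The order of the loss per agent is thus set by the forecast error, measured against the size of one agent. Neither the number of agents nor the choice of equilibrium changes it.

The difficult part is the lower bound for small $\sigma$, where the mixed equilibria have no known description. We show that if an NE of a large diverse system is nearly efficient per agent, then the *sum* of all $N$ strategy variances is close to zero (Theorem 1). Agents therefore cannot generate the noise that would make them price takers.

We then show that the equality between equilibrium and centralized peaks, reported by Chen et al. for two periods, fails with three periods (Theorem 3). We close with two ways to reduce the loss (Propositions 2 and 3).

Within this model, the results have three implications for operators.

- Enrolling more customers does not remove the loss per customer in a contested, diverse system with a fixed forecast error.
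- Under exact forecasts, adding artificial noise to the selection of the billed period reduces the total loss to $O(N^{1/3})$. This requires no knowledge of individual costs.
- Disclosure can be harmful. In one random population, publishing customers' baselines raises the loss from $O(\sqrt N)$ to order $N$.

### B. Related work

**CP demand charges.** Baldick [2018] argues that CP pricing can reproduce the incentives of an ideal time-varying price when network investment is not sunk. The closest work is Chen et al. [2025]. They study pure strategies in two periods and observe in simulations that the efficiency ratio stabilizes as agents are added. They list general costs, more periods and incomplete information as open directions.

Shah and Marden [2025] compare coincident and individual peak charges at approximate equilibria of a multi-period model with linear energy rates and no shifting penalty. There, CP pricing attains the smallest feasible peak under exact forecasts, and uncertainty can raise the worst-case peak. Zhang et al. [2026] simulate learning dynamics on Texas data and note that equilibria may fail to exist. We are not aware of an earlier lower bound that covers all mixed equilibria of a large CP game.

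**Efficiency in large games.** Noise is known to limit the influence of small players [Levine and Pesendorfer, 1995; Al-Najjar and Smorodinsky, 2000] and to make large markets efficient [Swinkels, 2001; Feldman et al., 2016]. Our upper bounds follow that idea. The same literature has examples in which *some* equilibria remain noncompetitive without noise. Our lower bound applies to *all* equilibria throughout a class of games, and it matches the upper bound across noise levels.

**Related game formulations and tools.** With two periods, the CP charge has the payoff form of a minority game. Challet, Marsili and Zecchina [2000] showed by methods of statistical physics that an agent's own market impact matters in large minority games. Our existence proof follows ideas of Simon and Zame [1990] and Reny [1999]. The proof of Theorem 1 uses the anti-concentration inequality of Esseen [1968] and an entropy argument like that of Impagliazzo, Moore and Russell [2014].

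## II. Model and Preliminaries

There are $N$ agents and $T\ge2$ periods. Let $H=\{x\in\mathbb R^T:\sum_t x_t=0\}$, let $\Pi$ be the orthogonal projection onto $H$, and let $|\cdot|$ be the Euclidean norm. Agent $i$ has baseline demand $X_i\in\mathbb R^T$ and chooses a shift $x_i\in H$ at cost $c_i(x_i)$. It pays the CP price $\pi>0$ on its demand in the peak period.

An agent's average demand over the periods is fixed and adds only a constant to its bill. We therefore work with its *demand shape* $y_i=y_i^0+x_i\in H$, where $y_i^0=\Pi X_i$, and with the normalized cost $g_i(y)=c_i(y-y_i^0)/\pi$. Gradients of $g_i$ are taken in $H$. The following assumption holds throughout.

**Assumption 1.** Each $g_i$ is $\alpha$-strongly convex with $L$-Lipschitz gradient and has minimum value $0$ at $y_i^0$. Moreover, $|y_i^0|\le B$.

A strategy profile is a family $Y=(Y_i)$ of independent random shapes. Up to a constant common to all periods, system demand is

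$$S=\sum_iY_i+\sigma Z .$$

Here $\sigma\ge0$, and $Z$ is a standard Gaussian vector in $\mathbb R^T$, independent of $Y$. Let $\tau(x)$ be the first index at which a vector $x$ is largest, and let $e(x)=e_{\tau(x)}$ be the corresponding unit vector. If agent $i$ chooses $y$, its expected cost is

$$J_i(y)=g_i(y)+y\cdot G_i(y),\qquad G_i(y)=\mathbb E\,e(S_{-i}+y),\qquad S_{-i}=S-Y_i. \tag{1}$$

Thus $G_i(y)$ is the vector of peak probabilities. The game of Chen et al. is the case $T=2$, $\sigma=0$ with quadratic costs.

**Definition 1.** *Equilibrium and efficiency loss.* A profile is an NE if, for every $i$, $Y_i$ almost surely minimizes $J_i$ over $H$. The system cost and the efficiency loss are

$$W_\sigma(y)=\sum_i g_i(y_i)+\mathbb E\max_t\Big(\sum_i y_i+\sigma Z\Big)_t,\qquad \mathcal L=\mathbb E\,W_\sigma(Y)-\min W_\sigma .$$

The benchmark is a central operator who faces the same forecast error as the agents. For $\sigma=0$, the system cost is the sum of the agents' costs.

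The strongly convex function $W_0$ has a unique minimizer $y^*$. It is characterized by a unique probability vector $p^*$, supported on the periods where $\sum_i y_i^*$ is largest, such that

$$\nabla g_i(y_i^*)+\Pi p^*=0\quad\text{for all }i. \tag{2}$$

The vector $\pi p^*$ gives the classical peak-load prices.

**Definition 2.** *Contested and diverse systems.* Let $\gamma>0$. The system is *$\gamma$-contested* if $\max_t p_t^*\le1-\gamma$. A list of shapes $(y_i)$ with average $\bar y$ is *$\gamma$-diverse* if

$$\frac1N\sum_i\big(u\cdot(y_i-\bar y)\big)^2\ge\gamma|u|^2\quad\text{for all }u\in H .$$

The system is $\gamma$-diverse if $(y_i^*)$ is.

Both conditions hold for some $\gamma$ whenever two efficient prices are positive and the efficient shapes affinely span $H$. Replicating such a system preserves $\gamma$.

For two periods, let $b_i$ and $r_i$ be the balance and critical points of Chen et al., with $b=\sum_i b_i\ge0$. The two conditions then read

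$$b\le(1-2\gamma)\sum_j r_j,\qquad \frac2N\sum_i\Big(b_i-\frac{b\,r_i}{\sum_j r_j}\Big)^2\ge\gamma .$$

Throughout, $c$, $C$ and other named constants are positive and depend only on $T,\alpha,L,B,\gamma$. The values of $c$ and $C$ may change from line to line.

## III. Equilibrium Analysis of the CP Shaving Game

### A. Existence

**Remark 1.** *Mixed strategies are needed.* Consider a contested system with $T=2$ and $\sigma=0$. A pure NE must tie the two periods, since otherwise its first-order conditions would give (2) with a unit vector $p^*$. At a tie, an agent with higher demand in the billed period gains by slightly tipping the peak. Hence every agent must have flat demand, which is an NE only if all agents are capable in the sense of Chen et al.

In particular, the profiles given for the non-concave case in their Theorem 1 are not exact equilibria. In their second numerical example, the proposed demands are $(6,7)$ and $(5,4)$. The second agent can lower its charge from $5$ to nearly $4$ by an arbitrarily small shift.

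**Proposition 1.** *Existence of NE.* Under Assumption 1, an NE exists for every $N$, $T$ and $\sigma\ge0$.

*Sketch of the proof.* For $\sigma>0$, costs are continuous and best responses lie in a compact set. We then let $\sigma\to0$. An agent can break any tie in its own favor by slightly flattening its shape, and the sum of all costs is continuous. These two facts make the limit an NE. Appendix A gives the full proof. ∎

### B. Limits on randomization

Write $V=\sum_i\mathbb E|Y_i-\mathbb EY_i|^2$ for the total variance of a profile.

**Theorem 1.** *Nearly efficient equilibria are nearly deterministic in total.* There are constants $\eta_0$ and $C$ with the following property. Let the system be $\gamma$-diverse, let $0<\eta\le\eta_0$, and suppose that $1+\sigma^2\le\eta\sqrt N$. If an NE satisfies

$$\frac1N\sum_i\mathbb E|Y_i-y_i^*|^2\le\eta^2, \tag{3}$$

then $V\le C\eta\log(1/\eta)$.

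*Sketch of the proof.* Diversity and (3) imply that a small deviation rarely changes the peak. An agent with strongly convex cost mixes between two shapes only if its chance of changing the peak differs between them. Its action must therefore carry information about a rare near-tie event.

The total information that independent actions carry about one event is limited by entropy. Esseen's inequality makes this limit independent of $N$, provided that ties are measured at a suitable scale for each pair of periods. A clustering of the periods then combines these scales. Appendix B gives the full proof. ∎

Condition (3) alone gives only $V\le N\eta^2$, which would leave room for a large amount of aggregate noise. Theorem 1 shows that the equilibrium conditions remove the factor $N$.

## IV. Impact of Customers' Strategic Behavior

### A. Efficiency loss analysis

We now state the main result.

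**Theorem 2.** *Efficiency loss with agent number and forecast error.* There are constants $c,C,c_0,N_0$ with the following property. If the system is $\gamma$-contested and $\gamma$-diverse, $N\ge N_0$, and $0\le\sigma\le c_0N$, then every NE satisfies

$$c\,\frac{N}{1+\sigma^2}\ \le\ \mathcal L\ \le\ C\,\frac{N}{1+\sigma^2}.$$

The upper bound holds under Assumption 1 alone, for all $N$ and $\sigma$.

*Sketch of the proof.* For large $\sigma$, every NE is pure, and both bounds follow from its first-order conditions. For bounded $\sigma$, suppose that an NE is nearly efficient. The peak period must then be uncertain, because its distribution approximates $p^*$. Near-ties must also be rare, because agents would otherwise exploit them. By Theorem 1, however, system demand is close to a fixed vector plus bounded Gaussian noise, and such a vector cannot have both properties. Appendix C gives the full proof. ∎

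For $\sigma=0$ and bounded positive baselines, the centralized cost is $O(N)$. Theorem 2 then keeps the cost ratio used by Chen et al. bounded away from one as $N\to\infty$.

The source of the loss is easiest to see for large $\sigma$. Appendix C shows that each agent's equilibrium shape minimizes

$$g_i(y)+p\cdot y+\frac12\sum_{s<t}|\Lambda_{st}|\,(y_s-y_t)^2,$$

where $p$ is the vector of peak probabilities and $\Lambda$ is its derivative with respect to system demand. The last term acts as a hidden charge on the agent's own unevenness. Agents pay to flatten shapes that would have offset one another for free.

Neither structural hypothesis can simply be dropped. Let $\sigma=0$.

- If one period leads at the optimum by a sufficiently large constant, no relevant deviation changes the peak. By (2), $y^*$ is an NE.
- If every $y_i^*=0$, a deviation to $y$ costs $g_i(y)+\max_t y_t\ge g_i(y)+p^*\cdot y\ge g_i(0)$. Again $y^*$ is an NE.

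### B. Peak shaving analysis

An operator might accept excess shifting costs if the peak itself were optimal. With three periods, this can fail as well.

**Theorem 3.** *Peak shaving performance with three periods.* There are absolute constants $\mu,c,N_0>0$ with the following property. Let $T=3$, $\pi=1$, $\sigma=0$, and let $N\ge N_0$ be even. Give every agent the baseline $(4\mu,4\mu,\mu)$. Let half of the agents have each of the shifting costs

$$\frac{10x_1^2+2x_2^2+x_3^2}{32}\qquad\text{and}\qquad\frac{2x_1^2+10x_2^2+x_3^2}{32},$$

where $x_t$ is the shift in period $t$. In every NE, the expected system peak is at least $1+c$ times the peak of the centralized solution.

*Sketch of the proof.* Period 3 is never the peak, so the game reduces to a contested and diverse two-period game. Flattening demand between periods 1 and 2 also makes agents move less demand into period 3. The expected excess peak is at least the efficiency loss of the reduced game, to which Theorem 2 applies. Appendix D gives the full proof. ∎

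## V. Extensions: Restoring Efficiency

### A. Perturbed billing

Suppose that forecasts are exact. After the agents act, the operator draws $Z$ and bills their actual demand in period $\tau(\sum_iY_i+\sigma Z)$. The agents face the game (1). Since the noise is not physical, the relevant loss is $\mathcal L_0=\mathbb EW_0(Y)-\min W_0$.

**Proposition 2.** *Efficiency loss under perturbed billing.* Every NE satisfies

$$\mathcal L_0\le C\Big(\frac N{1+\sigma^2}+\sigma\Big).$$

In particular, $\sigma=N^{1/3}$ gives $\mathcal L_0=O(N^{1/3})$.

Suppose also that the system is $\gamma$-diverse and that $p_s^*\ge p_t^*+\gamma\ge2\gamma$ for some periods $s,t$. Then the reverse inequality holds with a constant $c$ in place of $C$, for $N\ge N_0$ and $\sigma\le c_0N$.

*Sketch of the proof.* The first term comes from Theorem 2. The second is the cost of an imbalance of order $\sigma$ between the leading periods. Appendix E gives the full proof. ∎

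### B. Private baselines

Private information is another source of uncertainty. Let $\sigma=0$, $\pi=1$ and $c_i(x)=|x|^2/2$. Each agent has a heavy period $t_i$, drawn independently and uniformly, in which its baseline is $16$ units above its level in the other periods.

**Proposition 3.** *Cost of disclosure.* In this population, equilibria exist under both of the following information structures.

1. If each agent observes only its own heavy period, every Bayesian NE has expected loss at most $C\sqrt N$ relative to the full-information optimum.
2. If all heavy periods are published, then with probability tending to one as $N\to\infty$, every NE has loss at least $cN$.

*Sketch of the proof.* Private baselines force aggregate noise of order $\sqrt N$, which makes agents approximate price takers. Publication removes this noise, and Theorem 2 applies. Appendix F gives the full proof. ∎

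## VI. Numerical Example

Let $T=2$ and write shapes as $(d,-d)$. Take $g_i=(d-\chi_i)^2/2$, with $\chi_i=1$ for half of the agents and $\chi_i=-1$ for the rest. The baselines offset each other, so the optimum involves no shifting.

For $\sigma\ge2$, put $\lambda=\operatorname{erf}'(0)/\sigma\approx1.128/\sigma$ and $d_i=\chi_i/(1+\lambda)$. Against this profile, agent $i$ has cost

$$\tfrac12(d-\chi_i)^2+d\operatorname{erf}\big((d-d_i)/\sigma\big).$$

This function is stationary at $d_i$, and its second derivative is at least $1-\lambda(0.28+0.86/\sigma)>0$. The profile is therefore an NE, with $\mathcal L/N=\lambda^2/(2(1+\lambda)^2)$. For $\sigma=0$, the profile $d_i=0$ is an NE.

| Forecast error $\sigma$ | 0 | 2 | 10 | 100 |
|---|---|---|---|---|
| Loss per agent | 0.5 | 0.065 | 0.0051 | 0.000062 |

These values do not depend on $N$. Theorem 2 shows that, within its range, no other equilibrium improves on them by more than a constant factor.

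## VII. Discussion and Conclusion

We determined the order of the efficiency loss at every equilibrium of a large, contested and diverse CP shaving game. Being small relative to the system does not make a customer a price taker. The customer must be small relative to the uncertainty in system demand, and equilibrium randomization cannot supply that uncertainty. Forecast errors and perturbed billing can supply it, as can private baselines in our example.

The analysis has several limitations. It concerns exact equilibria with independent randomization, so it does not exclude efficient approximate or correlated equilibria. The constants depend on $T$ and have not been optimized or calibrated to a real system. Shifts are unconstrained, decisions are simultaneous, and there is no inflexible load with an uneven mean profile. It remains open whether the same law holds when customers observe demand and respond during the billing period.

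---

## Appendix A. Basic Facts and Proof of Proposition 1

We use four facts repeatedly.

**(F1) Monotonicity.** The vector $e(x)$ is a subgradient of $x\mapsto\max_t x_t$. Hence $(y-y')\cdot(G_i(y)-G_i(y'))\ge0$.

**(F2) Bounded best responses.** Since $|G_i|\le1$, we have $J_i(y_i^0)\le B$ and

$$J_i(y)\ge\tfrac\alpha2|y-y_i^0|^2-|y-y_i^0|-B .$$

Thus any shape farther than $R_0=(1+\sqrt{1+4\alpha B})/\alpha$ from $y_i^0$ is strictly worse than $y_i^0$. In every NE, $|Y_i|\le R:=B+R_0$ almost surely.

**(F3) Loss controls distance.** We have $W_0\le W_\sigma\le W_0+\sqrt T\sigma$, by Jensen's inequality and $\mathbb E|Z|\le\sqrt T$. Strong convexity then gives

$$\frac\alpha2\sum_i\mathbb E|Y_i-y_i^*|^2\le\mathcal L_0\le\mathcal L+\sqrt T\sigma,\qquad\text{where }\mathcal L_0=\mathbb EW_0(Y)-\min W_0 .$$

**(F4) Diversity is stable.** A list within root-mean-square distance $\sqrt\gamma/2$ of a $\gamma$-diverse list is $\gamma/4$-diverse. This follows from the triangle inequality for standard deviations.

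*Proof of Proposition 1.* A game with finitely many players, compact metric action sets and continuous payoffs has a mixed NE [Glicksberg, 1952]. For $\sigma>0$, apply this result on the balls of (F2). By (F2), the resulting profile is an NE on $H$.

For $\sigma=0$, take equilibria for a sequence $\sigma_n\downarrow0$, with cost functions $J_i^n$ and equilibrium costs $v_i^n=\min J_i^n$. Along a subsequence, the strategies converge weakly to a profile $Y$, and $v_i^n\to v_i$. Let $J_i$ be the cost against $Y$ when $\sigma=0$.

Call $y$ *generic* if the coordinates of $S_{-i}+y$ are almost surely distinct. A real random variable has at most countably many atoms. The nongeneric points therefore lie in countably many hyperplanes of $H$, and generic points are dense. At a generic point, weak convergence gives $J_i^n(y)\to J_i(y)$, so $J_i(y)\ge v_i$.

For arbitrary $y$, choose generic points $y^k$ with $|y^k-(1-1/k)y|\le k^{-2}$. Fix $x\in\mathbb R^T$. For large $k$, the period $\tau(x+y^k)$ minimizes $y_t$ among the maximizers of $x+y$. Hence

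$$\lim_k y^k\cdot e(x+y^k)\le y\cdot e(x+y).$$

Dominated convergence gives $J_i(y)\ge v_i$ for every $y\in H$.

Finally, $0\le\max_t x_t-x\cdot e(x+\sigma_nZ)\le2\sigma_n|Z|$, and $W_0$ is continuous. Therefore

$$\sum_i v_i=\mathbb EW_0(Y)=\sum_i\mathbb EJ_i(Y_i).$$

Since $J_i\ge v_i$ everywhere, $J_i(Y_i)=v_i$ almost surely for each $i$. Thus $Y$ is an NE. ∎

## Appendix B. Proof of Theorem 1

*Overview of the proof.* Lemma 1 shows that small deviations rarely change the peak, and that opposite deviations have nearly opposite effects. Lemmas 2 and 3 bound how much these effects can depend on individual actions. We then convert those bounds into a bound on $V$.

We assume the hypotheses of Theorem 1 throughout this appendix, and we reduce $\eta_0$ finitely many times. Define

$$m_i(y)=\nabla g_i(y)+\Pi G_i(y),\qquad \bar p=\mathbb E\,e(S),\qquad \omega=\frac{\sqrt{V+T\sigma^2}}N,\qquad \kappa=\omega N^{1/4}.$$

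The hypotheses give $V\le N\eta^2$, $N^{-1/2}\le\eta$ and $\sigma^2\le\eta\sqrt N\le\eta^2N$. Hence

$$\omega^2\le(1+T)\eta^2/N,\qquad N\kappa^2\le\eta V+T\eta. \tag{4}$$

A *cut* is a nonempty proper set $A$ of periods. For a cut $A$ and $\delta>0$, put

$$a=\Pi\mathbf 1_A,\qquad D^\pm=e(S\pm\delta a)-e(S),\qquad q^\pm=\mathbb P(D^\pm\ne0).$$

Adding $\delta a$ can move the peak only from outside $A$ into $A$, and subtracting it can do only the reverse. Also, $e(S)$ selects a largest coordinate of $S$. Thus

$$\pm a\cdot D^\pm=\mathbf 1\{D^\pm\ne0\},\qquad |D^\pm|=\sqrt2\,\mathbf 1\{D^\pm\neq0\},\qquad S\cdot D^\pm\le0. \tag{5}$$

By independence, $G_i(Y_i\pm\delta a)-G_i(Y_i)=\mathbb E[D^\pm\mid Y_i]$. The equilibrium condition $J_i(Y_i\pm\delta a)\ge J_i(Y_i)$ and the smoothness of $g_i$ therefore give, almost surely,

$$\pm\delta\,a\cdot m_i(Y_i)+(Y_i\pm\delta a)\cdot\mathbb E[D^\pm\mid Y_i]\ge-\tfrac12LT\delta^2. \tag{6}$$

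**Lemma 1.** *Aggregate effect of small deviations.* There is a constant $\delta_0\le1$ such that, for every cut and every $\delta\in[\eta/\sqrt N,\delta_0]$:

(a) $q^++q^-\le C\delta(\eta+\delta)$;

(b) if $\delta\le\eta$, then $|\mathbb E(D^++D^-)|\le C\delta(\delta+\kappa)$.

Moreover, $|\bar p-p^*|\le C\eta$.

*Proof.* Let $\bar y_i=\mathbb EY_i$, let $\bar y$ be their average, and let $\Sigma$ be their covariance operator on $H$. By (3) and (F4), $\Sigma\succeq(\gamma/4)I$ once $\eta_0\le\sqrt\gamma/2$. Put $\rho=\gamma/(8R)$. For $z\in H$ with $|z|\le\rho$, define

$$w_i=1+(\bar y_i-\bar y)\cdot\Sigma^{-1}z .$$

These weights lie in $[0,2]$ and have average $1$. They satisfy

$$\frac1N\sum_i w_iY_i=\frac SN+z+\Xi,\qquad \Xi=\frac1N\Big(\sum_i(w_i-1)(Y_i-\bar y_i)-\sigma Z\Big).$$

Independence gives $\mathbb E|\Xi|^2\le\omega^2$. Let $\bar m(z)=N^{-1}\sum_i w_i\,\mathbb Em_i(Y_i)$. By (2), (3) and $\mathbb EG_i(Y_i)=\bar p$,

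$$|\bar m(z)-(\bar p-p^*)|\le2L\eta .$$

Average (6) with the weights $w_i$ and take expectations. Using (5) and the Cauchy–Schwarz inequality, we obtain

$$\pm\delta\,a\cdot\bar m(z)+z\cdot\mathbb ED^\pm+\delta q^\pm+\omega\sqrt{2q^\pm}\ge-\tfrac12LT\delta^2. \tag{7}$$

Put $\rho'=\rho/\sqrt T$ and $\delta_0=\min\{1,\rho'/4\}$, and require $\eta_0\le\delta_0$. Choose $z=\mp\rho'a$, so that $z\cdot\mathbb ED^\pm=-\rho'q^\pm$. We have $\omega\sqrt{2q^\pm}\le\rho'q^\pm/4+2\omega^2/\rho'$, and $\omega^2\le(1+T)\delta^2$ by (4). Thus (7) gives

$$\tfrac12\rho'q^\pm\le\pm\delta\,a\cdot(\bar p-p^*)+C\delta(\eta+\delta).$$

Adding the two inequalities proves (a). Taking $\delta=\eta$ and $A=\{t\}$, and using $q^\pm\ge0$, gives $|\bar p_t-p_t^*|\le C\eta$ for every $t$.

For (b), add the two inequalities (7) with the same $z$. The terms containing $\bar m(z)$ cancel. Choose $z$ of length $\rho$, opposite to $\mathbb E(D^++D^-)\in H$. Since $q^\pm\le C\eta\delta$ by (a),

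$$|\mathbb E(D^++D^-)|\le C\big(\delta^2+\omega\sqrt{\eta\delta}\big).$$

Finally, $\sqrt{\eta\delta}\le\delta N^{1/4}$ because $\delta\ge\eta/\sqrt N$. ∎

**Lemma 2.** *Dependence of a rare event on independent actions.* Let $I$ be a set of agents, and write $Y_I=(Y_i)_{i\in I}$. Let $\mathcal E$ be an event with $\mathbb P(\mathcal E)=\ell\delta$, where $0<\ell\le1$ and $\delta>0$. If $\mathbb P(\mathcal E\mid Y_I)\le K\delta$ almost surely, then

$$\sum_{i\in I}\mathbb E\min\Big\{1,\frac{(\mathbb P(\mathcal E\mid Y_i)-\mathbb P(\mathcal E))^2}{\delta^2}\Big\}\le4\ell\log\frac K\ell .$$

*Proof.* Put $f=\mathbb P(\mathcal E\mid Y_I)/\mathbb P(\mathcal E)$ and $f_i=\mathbb P(\mathcal E\mid Y_i)/\mathbb P(\mathcal E)$. Then $f$ is a density with respect to the product law of $Y_I$, and its marginal densities are the $f_i$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. With $h(x)=x\log x-x+1$, this gives

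$$\sum_{i\in I}\mathbb E\,h(f_i)\le\mathbb E[f\log f]\le\log(K/\ell).$$

On $[0,2]$ we have $h(x)\ge(x-1)^2/4$, since $h(1)=h'(1)=0$ and $h''\ge1/2$. For $x\ge2$, convexity gives $h(x)\ge(x-1)h(2)\ge(x-1)/4$. Therefore

$$\min\{1,\ell^2(f_i-1)^2\}\le\ell\min\{|f_i-1|,(f_i-1)^2\}\le4\ell\,h(f_i).$$

Taking expectations and summing proves the claim. ∎

We next choose the scales at which to measure ties. Let $Y_i'$ be an independent copy of $Y_i$, and put $U_i=Y_i-Y_i'$. For periods $s\ne t$, define

$$Q_{st}(\delta)=\sum_i\mathbb E\min\{\delta^2,(U_{i,s}-U_{i,t})^2\},\qquad \delta_{st}=\max\{\delta\in[0,\eta]:Q_{st}(\delta)\le\eta^2\}.$$

The function $Q_{st}$ is continuous, nondecreasing and at most $N\delta^2$. Hence $\delta_{st}\ge\eta/\sqrt N$, and $Q_{st}(\delta_{st})=\eta^2$ whenever $\delta_{st}<\eta$.

For a cut $A$, let $\delta_A=\max_{s\in A,\,t\notin A}\delta_{st}$. With $D^\pm$ taken at scale $\delta_A$, define

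$$\xi_{i,A}(Y_i)=\frac1{\delta_A}\sum_\pm\big|\mathbb E[D^\pm\mid Y_i]-\mathbb ED^\pm\big| .$$

We use the following inequality of Esseen [1968]. Let $\beta_j$ be finitely many independent real random variables, with independent copies $\beta_j'$. For every $x\in\mathbb R$ and $\delta>0$,

$$\mathbb P\Big(x\le\sum_j\beta_j\le x+\delta\Big)\le C_E\,\delta\,\Big(\sum_j\mathbb E\min\{\delta^2,(\beta_j-\beta_j')^2\}\Big)^{-1/2}, \tag{8}$$

where $C_E$ is an absolute constant.

**Lemma 3.** *Total dependence across a cut.* For every cut $A$,

$$\sum_i\mathbb E\min\{1,\xi_{i,A}(Y_i)^2\}\le C\eta\log(1/\eta).$$

*Proof.* Write $\delta=\delta_A$. Each $D^\pm$ is a sum of fewer than $T^2$ terms $(e_t-e_s)\mathbf 1_{\mathcal E}$, where $s$ and $t$ lie on opposite sides of the cut and

$$\mathcal E=\{\tau(S)=s,\ \tau(S\pm\delta a)=t\}.$$

Fix such an event of positive probability. On it, $0\le S_s-S_t\le\delta$. Lemma 1(a) gives $\ell:=\mathbb P(\mathcal E)/\delta\le C_1\eta$.

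We claim that the agents can be split into two sets, each of which satisfies $\mathbb P(\mathcal E\mid Y_I)\le C_2\delta/\eta$ with $C_2=\max\{2,2C_E\}$. If $\delta\ge\eta/2$, any split works.

Otherwise $\delta_{st}\le\delta<\eta/2$. Then $Q_{st}(\delta)\ge\eta^2$, and each of its summands is less than $\eta^2/4$. Add agents to the first set until their contribution reaches $\eta^2/4$. Both sets then contribute at least $\eta^2/4$. Condition on $Z$ and on the actions of either set. Applying (8) to the variables $Y_{j,s}-Y_{j,t}$ of the other set proves the claim.

Apply Lemma 2 to both sets with $K=C_2/\eta$. For small $\eta_0$, we have $C_1\eta\le1$, and $\ell\log(K/\ell)$ is increasing on $(0,C_1\eta]$. The sum over all agents for this event is therefore at most $C\eta\log(1/\eta)$. To combine the events, use

$$\min\Big\{1,\Big(\sum_{k=1}^n x_k\Big)^2\Big\}\le n\sum_{k=1}^n\min\{1,x_k^2\}. \tag{9}$$

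This proves the lemma. ∎

*Proof of Theorem 1.*

**Step 1: an approximate first-order condition across each cut.** Fix a cut $A$, take $\delta=\delta_A$, and put $\phi^\pm=\mathbb ED^\pm/\delta$. Lemma 1 gives

$$|\phi^\pm|\le C\eta,\qquad |\phi^++\phi^-|\le C(\delta+\kappa).$$

Divide (6) by $\delta$, and replace each conditional expectation by its mean. Since $|Y_i\pm\delta a|\le C$, we obtain

$$\pm a\cdot m_i(Y_i)+Y_i\cdot\phi^\pm\ge-C\big(\delta+\xi_{i,A}(Y_i)\big).$$

These two inequalities and the bound on $\phi^++\phi^-$ give

$$|a\cdot m_i(Y_i)+Y_i\cdot\phi^+|\le C\big(\delta+\kappa+\xi_{i,A}(Y_i)\big).$$

The same holds for $Y_i'$. Define

$$\Delta_i=m_i(Y_i)-m_i(Y_i')\in H,\qquad \zeta_i=\kappa+\sum_A\big(\xi_{i,A}(Y_i)+\xi_{i,A}(Y_i')\big),$$

where the sum is over all cuts. By subtraction, almost surely and for every cut,

$$|\mathbf 1_A\cdot\Delta_i|\le C(\delta_A+\eta|U_i|+\zeta_i). \tag{10}$$

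**Step 2: clustering the periods.** Put

$$\Gamma_i=G_i(Y_i)-G_i(Y_i'),\qquad \theta_i=\sum_{s<t}\min\{\delta_{st},|U_{i,s}-U_{i,t}|\}.$$

Fix an agent and a realization for which (10) holds, and write $u=U_i$. Let $\varepsilon\in(0,1]$ be a constant to be chosen. Join periods $s$ and $t$ by an edge when $\delta_{st}>\varepsilon|u|$. Let $u^\parallel$ be obtained by averaging $u$ over each connected component, and put $u^\perp=u-u^\parallel$.

On an edge, $|u_s-u_t|\le2|u|\le2\delta_{st}/\varepsilon$. Hence $|u_s-u_t|\le(2/\varepsilon)\min\{\delta_{st},|u_s-u_t|\}$. Summing along paths gives

$$|u^\perp|\le2\sqrt T\,\theta_i/\varepsilon .$$

If there is only one component, then $u^\parallel=0$ because $u\in H$. Otherwise, every component $A$ is a cut with $\delta_A\le\varepsilon|u|$. The vector $u^\parallel$ is a combination of the indicators of these cuts, with coefficients at most $|u|$ in absolute value. In both cases, (10) gives

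$$|u^\parallel\cdot\Delta_i|\le C_3|u|\big((\varepsilon+\eta)|u|+\zeta_i\big),$$

where $C_3$ does not depend on $\varepsilon$.

Strong convexity and (F1) give $u\cdot\Delta_i\ge\alpha|u|^2$. Also, $|\Delta_i|\le L|u|+|\Gamma_i|$. Therefore

$$\alpha|u|^2\le C_3(\varepsilon+\eta)|u|^2+C_3|u|\zeta_i+\frac{2\sqrt T}{\varepsilon}\,\theta_i\big(L|u|+|\Gamma_i|\big).$$

Choose $\varepsilon=\min\{1,\alpha/(4C_3)\}$, and require $\eta_0\le\varepsilon$. Young's inequality then yields $|u|^2\le C(\zeta_i^2+\theta_i^2+\theta_i|\Gamma_i|)$. Since also $|u|\le2R$,

$$|U_i|^2\le C\big(\min\{1,\zeta_i^2\}+\theta_i^2+\theta_i|\Gamma_i|\big). \tag{11}$$

**Step 3: summing over agents.** By (4), (9) and Lemma 3,

$$\sum_i\mathbb E\min\{1,\zeta_i^2\}\le C\eta V+C\eta\log(1/\eta).$$

By the choice of scales,

$$\sum_i\mathbb E\theta_i^2\le C\sum_{s<t}Q_{st}(\delta_{st})\le C\eta^2 .$$

The variables $G_i(Y_i)-\bar p=\mathbb E[e(S)-\bar p\mid Y_i]$ are projections of $e(S)-\bar p$ onto mutually orthogonal subspaces of $L^2$. Bessel's inequality gives

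$$\sum_i\mathbb E|\Gamma_i|^2=2\sum_i\mathbb E|G_i(Y_i)-\bar p|^2\le2 .$$

By Cauchy–Schwarz, $\sum_i\mathbb E[\theta_i|\Gamma_i|]\le C\eta$. Summing (11) now gives

$$2V=\sum_i\mathbb E|U_i|^2\le C\eta V+C\eta\log(1/\eta).$$

For small $\eta_0$, the first term on the right is at most $V$. This proves the theorem. ∎

## Appendix C. Proof of Theorem 2

*Overview of the proof.* Lemma 4 shows that an uncertain peak produces near-ties when the agents randomize little. We then treat large and bounded forecast errors separately.

For the lower bounds, fix a period $t$ with the largest efficient price, so that $1/T\le p_t^*\le1-\gamma$. Put

$$\nu=\tfrac14\min\{1/T,\gamma\},\qquad M=S_t-\max_{s\ne t}S_s .$$

**Lemma 4.** *Margin of the leading period.* Consider any profile with total variance $V<\infty$ and $|\mathbb E\,e(S)-p^*|\le\nu$. Then $\mathbb EM^2\le C(V+\sigma^2)$. If also $\sigma>0$ and $V\le\sigma^2$, then $M$ has a continuous density that is at least $c/\sigma$ on $[-\sigma,\sigma]$.

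*Proof.* The margin is a $\sqrt2$-Lipschitz function of $S$, so $\operatorname{Var}M\le2(V+T\sigma^2)$. Both $\{M\ge0\}$ and $\{M\le0\}$ have probability at least $\nu$. On one of these events, $|M-\mathbb EM|\ge|\mathbb EM|$. Thus $\nu(\mathbb EM)^2\le\operatorname{Var}M$, which proves the first claim.

Write $M=\sigma Z_t+M'$, where $M'$ is independent of $Z_t$. If $V\le\sigma^2$, then $\mathbb E(M')^2\le\mathbb EM^2\le C\sigma^2$. Hence $|M'|\le C\sigma$ with probability at least $1/2$. The density of $M$ at $x$ is $\sigma^{-1}\mathbb E\,\varphi((x-M')/\sigma)$, where $\varphi$ is the standard normal density. The second claim follows. ∎

*Proof of Theorem 2.*

**Step 1: the upper bound.** For $\sigma\ge1$, let $F(x)=\mathbb E\max_s(x+\sigma Z)_s$. This function is smooth and convex, with $\nabla F(x)=\mathbb E\,e(x+\sigma Z)$. Differentiating the Gaussian density gives

$$\|\nabla^2F\|\le C/\sigma,\qquad \|\nabla^3F\|\le C/\sigma^2 .$$

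Since $G_i(y)=\mathbb E\nabla F(y+\sum_{j\ne i}Y_j)$, the Hessian of $y\cdot G_i(y)$ has norm at most $C/\sigma$ on $\{|y|\le R\}$. There is therefore a constant $\sigma_0\ge1$ such that, for $\sigma\ge\sigma_0$, each $J_i$ is strictly convex on this ball. By (F2), every NE is then a pure profile $y$.

Let $\bar y$ be the average shape, and put $p=\nabla F(N\bar y)$ and $\Lambda=\nabla^2F(N\bar y)$. The matrix $\Lambda$ is symmetric, has nonpositive off-diagonal entries, and satisfies $\Lambda\mathbf 1=0$. In particular, its range lies in $H$. The first-order conditions are

$$\nabla g_i(y_i)+\Pi p+\Lambda y_i=0. \tag{12}$$

Thus the gradient of $W_\sigma$ with respect to $y_i$ is $-\Lambda y_i$. Strong convexity gives

$$\mathcal L\le\frac1{2\alpha}\sum_i|\Lambda y_i|^2\le\frac{CN}{\sigma^2}.$$

For $\sigma\le\sigma_0$, (F2) and $W_\sigma\ge0$ give $\mathcal L\le CN$. This proves the upper bound under Assumption 1 alone.

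**Step 2: the lower bound for $\sigma_0\le\sigma\le c_0N$.** By Step 1 and (F3), the root-mean-square distance $\eta$ between $y$ and $y^*$ satisfies $\eta^2\le C(\sigma^{-2}+\sigma/N)$. Averaging the difference between (12) and (2) gives $|p-p^*|\le L\eta+C/\sigma$. Enlarge $\sigma_0$ and choose $c_0$ small, so that

$$\eta\le\sqrt\gamma/2,\qquad |p-p^*|\le\nu. \tag{13}$$

By (F4), the list $(y_i)$ is $\gamma/4$-diverse. The entry $\Lambda_{tt}$ equals the density of $M$ at zero, so Lemma 4 with $V=0$ gives $\Lambda_{tt}\ge c/\sigma$.

Change each $y_i$ by $h_i=\Lambda(y_i-\bar y)/L\in H$. These changes sum to zero, so system demand is unchanged. By (12), $\sum_i\nabla g_i(y_i)\cdot h_i=-L\sum_i|h_i|^2$. By smoothness, the total shifting cost falls by at least

$$\frac L2\sum_i|h_i|^2\ge\frac1{2L}\sum_i\big(\Lambda e_t\cdot(y_i-\bar y)\big)^2\ge\frac{\gamma N}{8L}|\Lambda e_t|^2\ge\frac{cN}{\sigma^2}.$$

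This bounds both $\mathcal L$ and $\mathcal L_0$ from below.

**Step 3: the lower bound for $0\le\sigma\le\sigma_0$.** Let $\eta\le\eta_0$ now be a small constant, and take $N\ge(1+\sigma_0^2)^2/\eta^2$. Suppose that an NE satisfies (3), and put $\delta=\eta^{1/3}$. For small $\eta$, Theorem 1 gives $V\le\delta^2$, and Lemma 1 gives $|\mathbb E\,e(S)-p^*|\le\nu$.

If $|M|<x$, then $t$ is the peak of $S+x\Pi e_t$ but not of $S-x\Pi e_t$. At least one of these two deviations changes the peak. Lemma 1(a) therefore gives

$$\mathbb P(|M|<x)\le Cx^2\qquad\text{for }\eta\le x\le\delta_0. \tag{14}$$

There are two cases.

- If $\sigma\le\delta$, Lemma 4 gives $\mathbb EM^2\le C\delta^2$. Hence $\mathbb P(|M|<C_4\delta)\ge1/2$ for a constant $C_4\ge1$. For small $\eta$, (14) applies at $x=C_4\delta$ and gives $1/2\le C\delta^2$.
- If $\delta<\sigma\le\sigma_0$, then $V\le\sigma^2$. Lemma 4 and (14) give $c\delta/\sigma_0\le\mathbb P(|M|<\delta)\le C\delta^2$.

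Both conclusions are false once $\eta$ is a sufficiently small constant. For this $\eta$, no NE satisfies (3). By (F3), every NE has

$$\mathcal L_0\ge\tfrac12\alpha\eta^2N,\qquad \mathcal L\ge\tfrac12\alpha\eta^2N-\sqrt T\sigma_0 .$$

Choosing $N_0$ large completes the proof. ∎

## Appendix D. Proof of Theorem 3

Write shapes as $y=(m+d,\,m-d,\,-2m)$. The baseline shape has $m=\mu$ and $d=0$. Let $\chi_i=1$ for the first half of the agents and $\chi_i=-1$ for the second half. Expanding the costs gives

$$g_i=\tfrac12k^2+\tfrac14d^2,\qquad\text{where }k=m-\mu+\tfrac12\chi_id .$$

The constants $\alpha$ and $L$ do not depend on $\mu$, so the radius in (F2) is $R_0=O(\sqrt\mu)$. Fix $\mu\ge2$ with $R_0<\mu$. Within distance $R_0$ of the baselines, all demands are positive and period 3 is never the peak.

Consider the auxiliary game in which only the higher of periods 1 and 2 is billed. Fact (F2) holds there too, and the two games agree on the balls of (F2). They therefore have the same equilibria. Put $D=\sum_jd_j$ and $\operatorname{sgn}0=1$. Agent $i$ pays $m_i+d_i\operatorname{sgn}D$, so its total cost is

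$$\tfrac12(k_i+1)^2+\tfrac14(d_i-\chi_i)^2+d_i\operatorname{sgn}D+\mu-\tfrac34. \tag{15}$$

In every NE, $k_i=-1$ almost surely. The $d_i$ then form an NE of the two-period game with shapes $(d,-d)$ and costs $(d-\chi_i)^2/4$. That game has $d_i^*=\chi_i$ and $p^*=(1/2,1/2)$, so it is $1/2$-contested and $1/2$-diverse. Put $z_i=1-\chi_id_i$. For large $N$, Theorem 2 gives

$$\tfrac14\sum_i\mathbb Ez_i^2+\mathbb E|D|\ge cN. \tag{16}$$

The function $\psi_i(d)=\mathbb E\operatorname{sgn}(d+\sum_{j\ne i}d_j)$ is nondecreasing. Hence $d\,\psi_i((1-h)d)\le d\,\psi_i(d)$ for $0<h<1$. Compare a best response $d_i$ with $(1-h)d_i$, and let $h\downarrow0$. This gives

$$\tfrac12d_i(d_i-\chi_i)+d_i\psi_i(d_i)\le0 .$$

Since $d_i(d_i-\chi_i)=z_i^2-z_i$, taking expectations and summing yields

$$\tfrac12\sum_i\mathbb Ez_i\ge\tfrac12\sum_i\mathbb Ez_i^2+\mathbb E|D|\ge cN, \tag{17}$$

where the last step uses (16).

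The sum of (15) over all agents is a lower bound on $W_0$. It is minimized at $k_i=-1$, $d_i=\chi_i$, where it equals $W_0$. This point is therefore the centralized solution. Restoring the average demand of $3\mu$ per agent, its peak is $N(4\mu-3/2)$.

At an NE, $m_i=\mu-3/2+z_i/2$, so the peak is

$$N(4\mu-\tfrac32)+\tfrac12\sum_iz_i+|D| .$$

The theorem follows from (17), because $\mu$ is an absolute constant. ∎

## Appendix E. Proof of Proposition 2

The upper bound follows from (F3) and Theorem 2.

Under the additional hypotheses, two efficient prices are at least $\gamma$, so the system is $\gamma$-contested. Steps 2 and 3 of Appendix C give $\mathcal L_0\ge cN/(1+\sigma^2)$. This suffices for $\sigma\le\sigma_0$. It remains to prove $\mathcal L_0\ge c\sigma$ for $\sigma_0\le\sigma\le c_0N$.

In this range the NE is a pure profile $y$. Put $x=\sum_iy_i$, and let $s,t$ be the periods in the statement. By (13),

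$$\partial_sF(x)-\partial_tF(x)=p_s-p_t\ge\gamma/2 .$$

The function $\partial_sF-\partial_tF$ is $C/\sigma$-Lipschitz. It vanishes by symmetry when $x_s=x_t$, and it is nondecreasing in $x_s$. Hence $x_s-x_t\ge c\sigma$. By convexity of the $g_i$, condition (2) and the support condition on $p^*$,

$$\mathcal L_0\ge\max_jx_j-p^*\cdot x\ge p_t^*(x_s-x_t)\ge c\sigma .$$

This completes the proof. ∎

## Appendix F. Proof of Proposition 3

The baseline shapes are $y_i^0=16\,\Pi e_{t_i}$. Assumption 1 holds with $\alpha=L=1$ and $B=16$, so $R_0=1+\sqrt{65}$.

With public baselines, existence follows from Proposition 1. With private baselines, the proof of that proposition applies after treating each pair consisting of an agent and a heavy period as a player. In its last step, we sum these players' costs with weights $1/T$.

**Private baselines.** In a Bayesian NE, the $Y_i$ are independent and $G_i$ does not depend on $t_i$. Fact (F2) holds for each value of $t_i$.

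Fix $s\ne t$, and take two independent copies of $(t_i,Y_i)$. With probability $T^{-2}$, their heavy periods are $s$ and $t$, respectively. On this event,

$$(Y_i-Y_i')\cdot(e_s-e_t)\ge32-2\sqrt2R_0>1 .$$

Apply (8) with $\delta=1$ to the agents other than $i$. After a union bound over pairs of periods and unit intervals, the probability that two coordinates of $S_{-i}$ lie within $2R$ of each other is at most $C/\sqrt N$. Outside this event, $e(S_{-i}+y)$ is the same for all $|y|\le R$. Writing $\bar p=\mathbb E\,e(S)$, we obtain

$$|G_i(y)-\bar p|\le C/\sqrt N\qquad\text{for }|y|\le R .$$

Agent $i$ can deviate to $y_i^0-\Pi\bar p$. This shape has norm at most $R$ and minimizes $g_i(y)+\bar p\cdot y$. Therefore

$$\mathbb EW_0(Y)=\sum_i\mathbb EJ_i(Y_i)\le\sum_i\mathbb E\min_y\{g_i(y)+\bar p\cdot y\}+C\sqrt N\le\mathbb E\min W_0+C\sqrt N .$$

The last inequality uses $\bar p\cdot x\le\max_t x_t$.

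**Public baselines.** Let $\bar y^0$ be the average baseline shape. By the law of large numbers, $\bar y^0\to0$ in probability, and the empirical covariance of the baseline shapes tends in probability to $(256/T)I$ on $H$.

When $|\bar y^0|\le1/(2T)$, the optimality conditions are satisfied by

$$y_i^*=y_i^0-\bar y^0,\qquad p^*=\tfrac1T\mathbf 1+\bar y^0 .$$

With probability tending to one, the realized system is thus $\gamma$-contested and $\gamma$-diverse for $\gamma=\min\{1/4,1/T\}$. Theorem 2 with $\sigma=0$ then gives $\mathcal L\ge cN$ for every NE. ∎
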